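# A short stability proof for the randomized Cholesky QR factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Balabanov's stability theorem for the randomized Cholesky QR factorization of a numerically full-rank matrix $X$. The original argument passes singular value bounds through a chain of six matrices. We instead fix one unit vector in the range of $X$ and apply the triangle inequality to three identities. All four conclusions follow, with the same or smaller constants.

We also resolve a discrepancy in the original. Its two hypotheses on the triangular solve are weaker, by a factor of up to $\sqrt n$, than the inequalities its proof uses. Forward substitution satisfies the first of the stronger inequalities automatically, with a constant that suffices. For the second, a double precision example shows that the printed statement is false and needs the correction made here.

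**Key words.** QR factorization, sketching, subspace embedding, numerical stability, rounding errors, forward substitution.

## 1 Introduction

This note concerns factorizations $X=QR$ of a tall matrix $X\in\mathbb R^{m\times n}$ in which $R$ is upper triangular and $Q$ is well conditioned. Such a factorization can be obtained cheaply from a sketch of $X$. Our aim is a simple explanation of why the procedure survives rounding errors.

### 1.1 Randomized Cholesky QR

Given a sketching matrix $\Theta\in\mathbb R^{k\times m}$, the method analyzed in [1, Algorithm 2] has three steps.

> **Algorithm 1 (RCholeskyQR).**
> 1. Form $P=\Theta X$.
> 2. Compute a thin QR factorization $P=SR$.
> 3. Solve $QR=X$ for $Q$ by forward substitution.

Balabanov's main stability theorem [1, Theorem 5.2] makes four assertions about the computed factors. The residual is small column by column, $Q$ is well conditioned, $S$ is close to $\Theta Q$, and $\Theta$ embeds the range of $Q$ almost as well as that of $X$. The stability results in [1] for the reduced and rank-revealing variants rest on this theorem and its proof.

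### 1.2 Contributions

Theorem 3.2 proves all four assertions. The proof in [1] bounds, in turn, singular values of $P$, $R$, $\Theta XR^{-1}$, $XR^{-1}$, $Q$ and $\Theta Q$. We replace this chain by one observation. If $\|Xy\|=1$, $z=Ry$ and $s=\|\Theta Xy\|$, then

$$\|z\|\approx s,\qquad \|Qz\|\approx 1,\qquad \|\Theta Qz\|\approx s .$$

The first relation contains all we need about $R$. The conditioning and embedding statements are quotients of these relations. No perturbation theorem for singular values is used, and $XR^{-1}$ never appears. The original constants $2.1,\ 4,\ 6.1,\ 50$ become $2.1,\ 4,\ 5.5,\ 17$.

One correction to the statement is unavoidable. The hypothesis of [1] on the sketched residual is printed with $\|Q\|_F$ but used with $\|Q\|_2$. With $\|Q\|_F$, the last two assertions are false (Proposition 4.1), so Theorem 3.2 has $\|Q\|_2$. The same exchange of norms occurs in [1] for the unsketched residual, and there we close the gap (Proposition 3.3). Under the printed hypotheses we thus obtain the first two assertions unchanged, and the last two with a necessary factor $\sqrt n$ (Corollary 3.4). The proof of Theorem 3.2 does not depend on these supplements.

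**Related work.** Preconditioning by the R factor of a sketch goes back to Rokhlin and Tygert [9]. In exact arithmetic, the reciprocal relation between the distortion of $\Theta$ and the singular values of $Q$ is well known. See [9] and [5, Lemma 4.1], and see [2, Section 3] for the vector-by-vector form. Our proof carries the rounding errors through that calculation. We keep three ingredients of [1]: the column scaling, the self-bounding inequality for $\|Q\|_2$, and the splitting of $S-\Theta Q$ into error terms.

Meier, Nakatsukasa, Townsend and Webb [8] bound the condition number of the computed Q factor through a sequence of perturbation lemmas. Higgins, Szyld, Boman and Yamazaki [6] give a longer analysis that derives the error of each subroutine and permits larger distortion. Garrison and Ipsen [5] treat Cholesky QR with a general preconditioner. The results [3, Proposition 7], [4, Theorem 1] and [2, Lemma 4.13] concern the quality of the computed R factor as a preconditioner, which corresponds to the first of our three relations. Proposition 3.3 uses the classical running error analysis, which bounds the error of a sum by its partial sums [7, Sections 3.3 and 4.2].

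Section 2 recalls the embedding property, and Section 3 contains the stability analysis. The counterexample is in Section 4, and Section 5 concludes.

### 1.3 Preliminaries

We write $A_{(j)}$ for the $j$-th column of $A$ and $|A|$ for its entrywise absolute value. The Euclidean norm of a vector is $\|\cdot\|$, and $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. From now on computed quantities carry a hat. The matrix $X$ has full column rank, $\kappa$ is its condition number after its columns are normalized, and $u$ is the unit roundoff of step 3. We abbreviate

$$\eta:=u\,n^{3/2}\kappa ,$$

so that $u\le u\kappa\le\eta$.

## 2 Random sketching

Randomness serves only to produce a suitable $\Theta$. The analysis itself is deterministic.

**Definition 2.1.** The matrix $\Theta$ is an *$\varepsilon$-embedding* for $V$ if, for every $y$,

$$(1-\varepsilon)\|Vy\|^2\le\|\Theta Vy\|^2\le(1+\varepsilon)\|Vy\|^2 .$$

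Constructions of such matrices are surveyed in [10].

## 3 Stability analysis

### 3.1 Stability of RCholeskyQR

The errors of the three steps are

$$E_1:=\Theta X-\widehat P,\qquad E_2:=\widehat P-\widehat S\widehat R,\qquad E_3:=X-\widehat Q\widehat R. \tag{1}$$

**Assumptions 3.1.** We have $\eta\le0.01$ and, for $1\le j\le n$,

$$\|E_{1(j)}\|\le0.1\,un^{-1/2}\|X_{(j)}\|, \tag{2a}$$

$$\|E_{2(j)}\|\le0.1\,un^{-1/2}\|\widehat P_{(j)}\|,\qquad \|\widehat S^{T}\widehat S-I\|_F\le0.1\,u, \tag{2b}$$

$$\|E_{3(j)}\|\le1.173\,un\,\|\widehat Q\|_2\|\widehat R_{(j)}\|, \tag{2c}$$

$$\|\Theta E_{3(j)}\|\le2\,un\,\|\widehat Q\|_2\|\widehat R_{(j)}\|. \tag{2d}$$

The bound on $\eta$ and conditions (2a) and (2b) are those of [1, Assumptions 5.1]. Conditions (2c) and (2d) are the remaining hypotheses in the form that the proof in [1] uses, except that we allow $1.173$ in place of $1.1$. With this constant, (2c) is automatic by Proposition 3.3. Condition (2d) then holds whenever $\Theta$ lengthens no column of $E_3$ by more than a factor $1.7$.

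**Theorem 3.2.** *Let $\Theta$ be an $\varepsilon$-embedding for $X$ with $\varepsilon\le\frac12$. Under Assumptions 3.1,*

$$\|(X-\widehat Q\widehat R)_{(j)}\|\le2.1\,un\,\|X_{(j)}\|\qquad(1\le j\le n), \tag{3a}$$

$$(1+\varepsilon)^{-1/2}-4\eta\le\sigma_{\min}(\widehat Q)\le\sigma_{\max}(\widehat Q)\le(1-\varepsilon)^{-1/2}+4\eta, \tag{3b}$$

$$\|\widehat S-\Theta\widehat Q\|_F\le5.5\,\eta, \tag{3c}$$

$$\Theta\text{ is an }(\varepsilon+17\eta)\text{-embedding for }\widehat Q. \tag{3d}$$

*Proof.* The hypotheses and conclusions are unchanged by a common column scaling of $X$, $\widehat P$ and $\widehat R$. So let $X$ have unit columns, which gives $\sigma_{\min}(X)\ge1/\kappa$. Put $F=E_1+E_2$. Since $\|\widehat P_{(j)}\|\le\sqrt{1.5}+0.001<1.3$, conditions (2a) and (2b) give $\kappa\|F\|_F\le0.23\eta$.

Take any $y$ with $\|Xy\|=1$, and set $z=\widehat Ry$ and $s=\|\Theta Xy\|$. Then $\|y\|\le\kappa$ and $|s^2-1|\le\varepsilon$, so $0.707\le s\le1.225$. By (1),

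$$\widehat Sz=\Theta Xy-Fy,\qquad \widehat Qz=Xy-E_3y,\qquad \Theta\widehat Qz=\Theta Xy-\Theta E_3y. \tag{4}$$

By (2b), $\|\widehat Sz\|$ is within $0.1\eta\|z\|$ of $\|z\|$. The first identity therefore gives $\big|\|z\|-s\big|\le0.23\eta+0.1\eta\|z\|$, whence

$$\big|\|z\|-s\big|\le0.4\eta,\qquad 0.703\le\|z\|\le1.23. \tag{5}$$

Thus $\widehat R$ is invertible, $\|\widehat R^{-1}\|_2\le\kappa/0.703$, and $z$ ranges over all directions. Taking $y$ to be a coordinate vector shows that $\|\widehat R_{(j)}\|\le1.23$.

Write $q=\|\widehat Q\|_2$. Now (2c) gives $\|E_{3(j)}\|\le1.443\,unq$, so $\|E_3y\|\le1.443\,\eta q$. For a $z$ with $\|\widehat Qz\|=q\|z\|$, the second identity gives $0.703\,q\le1+0.01443\,q$. Hence $q\le1.453$, and (3a) follows.

By (3a) and (2d) we have $\kappa\|E_3\|_F\le2.1\eta$ and $\kappa\|\Theta E_3\|_F\le3.6\eta$. Since $\widehat S-\Theta\widehat Q=(\Theta E_3-F)\widehat R^{-1}$ and $(3.6+0.23)/0.703<5.5$, we obtain (3c). The last two identities in (4) also give

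$$\big|\|\widehat Qz\|-1\big|\le2.1\eta,\qquad \big|\|\Theta\widehat Qz\|-s\big|\le3.6\eta. \tag{6}$$

Taking quotients in (5) and (6), we get

$$\left|\frac{\|\widehat Qz\|}{\|z\|}-\frac1s\right|\le\frac{2.1+0.4/s}{0.703}\,\eta\le4\eta,\qquad
\left|\frac{\|\Theta\widehat Qz\|}{\|\widehat Qz\|}-s\right|\le\frac{3.6+2.1s}{0.979}\,\eta\le6.4\eta. \tag{7}$$

As $|s^2-1|\le\varepsilon$, the first bound gives (3b). The second puts $\|\Theta\widehat Qz\|^2/\|\widehat Qz\|^2$ within $6.4\eta(2s+6.4\eta)\le17\eta$ of $s^2$, which gives (3d). ∎

### 3.2 Stability of forward substitution

In place of (2c) and (2d), the hypotheses printed in [1] are

$$|E_{3(j)}|\le1.1\,un\,|\widehat Q||\widehat R_{(j)}|,\qquad \|\Theta E_{3(j)}\|\le2\,un\,\|\widehat Q\|_F\|\widehat R_{(j)}\|. \tag{8}$$

By the *printed assumptions* we mean $\eta\le 0.01$, (2a), (2b) and (8). Taking norms in (8) yields (2c) and (2d) only with $\sqrt n\,u$ in place of $u$. Theorem 3.2 treats $u$ as a parameter, so it applies after this substitution if $\sqrt n\,\eta\le0.01$. For (2c), however, nothing need be lost.

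We use the standard model of arithmetic without underflow or overflow. The error of an operation is at most $u$ times the modulus of its exact result, and also at most $u$ times that of its computed result [7, Section 2.2]. By forward substitution we mean the evaluation of

$$\widehat Q_{(j)}=fl\Big(\Big(X_{(j)}-\sum_{i<j}\widehat R_{ij}\widehat Q_{(i)}\Big)\Big/\widehat R_{jj}\Big),\qquad j=1,\dots,n.$$

The terms may be added in any order, provided all rows use the same one.

**Proposition 3.3.** *If $\eta\le0.01$, forward substitution satisfies (2c).*

*Proof.* Fix $j$ and write $r=\widehat R_{(j)}$, $w_i=r_i\widehat Q_{(i)}$ and $q=\|\widehat Q\|_2$. Let $v$ be the computed numerator. The residual $E_{3(j)}=X_{(j)}-\sum_{i\le j}w_i$ is a signed sum of local error vectors. These are $fl(w_i)-w_i$ for $i<j$, the vector $w_j-v$, and the errors of the $j-1$ additions. Let $\rho$ be the sum of their norms, so that $\|E_{3(j)}\|\le\rho$.

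The products and the division contribute at most $uq\sum_i|r_i|$ to $\rho$. This settles the case $j=1$, so let $j\ge2$.

Each computed partial sum lies within $\rho$ of $\pm\sum_{i\in I}w_i$ for some $I\subseteq\{1,\dots,j\}$. This is immediate if the partial sum does not involve $X_{(j)}$. If it does, substitute $X_{(j)}=\sum_{i\le j}w_i+E_{3(j)}$. The local errors already in the partial sum then cancel, and each of the others occurs once.

Hence each partial sum has norm at most $q\|r\|+\rho$, and the last one, $v$, has norm at most $q|r_j|+\rho$. The error of an addition is at most $u$ times this norm, so

$$\rho\le uq\Big(\sum_{i\le j}|r_i|+|r_j|+(j-2)\|r\|\Big)+(j-1)u\rho .$$

By the Cauchy–Schwarz inequality, the bracket is at most $(\sqrt{j+3}+j-2)\|r\|$. This is at most $\frac76j\|r\|$, because $\sqrt{j+3}\le2+j/6$. Finally, $(j-1)u\le\frac12n^{3/2}u\le0.005$ and $\frac76/0.995<1.173$. ∎

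**Corollary 3.4.** *Consider Algorithm 1, where $\Theta$ is an $\varepsilon$-embedding for $X$ with $\varepsilon\le\frac12$. Under the printed assumptions, (3a) and (3b) hold. Moreover,*

$$\|\widehat S-\Theta\widehat Q\|_F\le5.5\sqrt n\,\eta,$$

*and $\Theta$ is an $(\varepsilon+16\sqrt n\,\eta+41n\eta^2)$-embedding for $\widehat Q$.*

*Proof.* Proposition 3.3 supplies (2c), and the proofs of (3a) and (3b) did not use (2d). Since $\|\widehat Q\|_F\le\sqrt n\|\widehat Q\|_2$, the rest of the proof of Theorem 3.2 holds up to (7) with the constants $3.6$, $5.5$ and $6.4$ multiplied by $\sqrt n$. Squaring then gives a deviation of at most $6.4\sqrt n\,\eta\,(2.45+6.4\sqrt n\,\eta)$. ∎

**Remark 3.5.** The inequalities (8) alone cannot give (3a), so some information about step 3 is needed. Let $n=16$, let $\widehat Q$ be an orthogonal matrix with entries $\pm\frac14$, and let $\mathbf 1$ be the vector of ones. Let $\widehat R$ be the identity with its last column replaced by $\frac14\mathbf 1$. Let $E_3$ have last column $un\mathbf 1$ and be zero elsewhere. Put

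$$X=\widehat Q\widehat R+E_3,\qquad \Theta=\widehat RX^{-1},\qquad \widehat P=\widehat R,\qquad \widehat S=I.$$

As $u\to0$ we have $\Theta\to\widehat Q^{T}$, so the embedding property and the printed assumptions hold for small $u$. Yet $\|E_{3(n)}\|=4un$, while $\|X_{(n)}\|\to1$.

## 4 A numerical counterexample

The following run of Algorithm 1 can be checked by hand.

**Proposition 4.1.** *In IEEE double precision there is a run of Algorithm 1 that satisfies the printed assumptions, with $\Theta$ an $\varepsilon$-embedding for $X$ and $\varepsilon=0.1$, in which $\|\widehat S-\Theta\widehat Q\|_F>6.1\eta$ and $\Theta$ is not an $(\varepsilon+50\eta)$-embedding for $\widehat Q$.*

*Proof.* Let $u=2^{-53}$ and $n=256$, and let $J$ be the $n\times n$ matrix of ones. Take

$$X=\begin{bmatrix}3I\\ I\end{bmatrix},\qquad \Theta=\begin{bmatrix}I-4nJ&\ 12nJ\end{bmatrix}.$$

Then $\kappa=1$ and $\eta=2^{-41}$. Since $\Theta X=3I$, we have $\|\Theta Xy\|^2=0.9\|Xy\|^2$ for all $y$.

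Steps 1 and 2 involve only small integers and are exact, with $\widehat P=\widehat R=3I$ and $\widehat S=I$. The only rounding in step 3 is $c=fl(1/3)=(1-u/2)/3$. Therefore

$$\widehat Q=\begin{bmatrix}I\\ cI\end{bmatrix},\qquad E_3=\begin{bmatrix}0\\ \frac u2I\end{bmatrix},\qquad \Theta E_3=6unJ,\qquad \Theta\widehat Q=I-2unJ.$$

The first inequality in (8) is clear. The second holds because $\|\Theta E_{3(j)}\|=6un^{3/2}$, $\|\widehat Q\|_F\ge\sqrt n$ and $\|\widehat R_{(j)}\|=3$. However,

$$\|\widehat S-\Theta\widehat Q\|_F=2\sqrt n\,\eta=32\eta,\qquad
\frac{\|\Theta\widehat Q\mathbf 1\|^2}{\|\widehat Q\mathbf 1\|^2}=\frac{(1-32\eta)^2}{1+c^2}\le\frac{9(1-32\eta)^2}{10-u}<0.9-56\eta .$$

This proves both claims. ∎

The same construction works for every $n$ with $\eta\le0.01$, so the factor $\sqrt n$ in Corollary 3.4 has the right order. Padding with zeros makes $m$ arbitrarily large. The matrix $\Theta$ here is very large away from the range of $X$. The example therefore bears on the formulation of the theorem, and not on the behavior of the algorithm with the usual random sketches.

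## 5 Conclusion

All four stability guarantees for RCholeskyQR follow from the three identities (4) and the triangle inequality. The residual and conditioning bounds of [1] hold for forward substitution exactly as printed. The two bounds on $\Theta\widehat Q$ hold, with smaller constants, once $\|\widehat Q\|_F$ is replaced by $\|\widehat Q\|_2$ in the last hypothesis. Without that replacement they necessarily lose a factor of order $\sqrt n$.
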